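\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vA}{\mathbf A}\newcommand{\vB}{\mathbf B}
\newcommand{\vG}{\mathbf G}\newcommand{\vH}{\mathbf H}
\newcommand{\vI}{\mathbf I}\newcommand{\vM}{\mathbf M}
\newcommand{\vP}{\mathbf P}\newcommand{\vQ}{\mathbf Q}
\newcommand{\vU}{\mathbf U}\newcommand{\vW}{\mathbf W}
\newcommand{\vX}{\mathbf X}\newcommand{\vZ}{\mathbf Z}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Effect of Degree Truncation on\\
Spectral Clustering for Multiple Sparse Networks}
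\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering for multiple sparse networks adds the adjacency matrices,
deletes the nodes whose total degree exceeds a level $\tau$, and clusters the
leading eigenvectors of what is left. The noise in the truncated matrix is known
to have norm $O(\sqrt\tau)$. We find the exact constant for diverging $\tau$.
It is set by the deepest tree of nodes with degree just below $\tau$, and it has
infinitely many transitions. If $\tau$ is much larger than the average total
degree $d$ and $\tau=(\log n)^b$ with $1/(h+1)<b<1/h$, the norm is asymptotic to
$2\cos(\pi/(h+2))\sqrt\tau$. If $\tau=\kappa d$, the expected degrees are equal
and $d^h\ll\log n\ll d^{h+1}$, truncation removes all outliers of the noise
exactly when $\kappa\le\sec^2(\pi/(2h+2))$. One variational formula covers these
cases and the transition windows between them. We deduce the signal strength at
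which the leading eigenvectors begin to correlate with the communities, and the
limiting correlation.
\end{abstract}

\section{Introduction}

Several networks on a common set of nodes may reveal communities that none of
them reveals alone. Bhattacharyya and Chatterjee \cite{BC18} showed that a simple
spectral method takes advantage of this. It adds the adjacency matrices, discards
the nodes whose total degree exceeds a level $\tau$, and applies $K$-means to the
leading eigenvectors. Their level is $\tau=ed^{5/4}$, where $d$ is the average
total degree, and they remark that other powers of $d$ lead to other guarantees.
Further aggregation methods are studied in \cite{PC20,BC20,LL23}. We ask what the
choice of level really does: \emph{how large is the noise that survives
truncation at $\tau$, and how much signal is needed to overcome it?}

For truncated matrices the available answers hold up to constants. Feige and Ofek
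\cite{FO05} bounded the noise by $O(\sqrt d)$ when $\tau$ is a multiple of $d$.
The bound in \cite{BC18} is $O(d^{3/4})$, and for a single network Le, Levina and
Vershynin \cite{LLV17} proved $O(\sqrt d+\sqrt\tau)$. Such estimates underlie the
analysis of sparse spectral clustering \cite{CRV15}, including the sharp error
exponent of Zhang \cite{Z24}. They are useful when the signal is a large multiple
of the noise, so they do not locate a threshold.

Exact constants are known without truncation. There the extreme eigenvalues come
from single nodes of large degree \cite{KS03,BBK19}. Alt, Ducatez and Knowles
\cite{ADK21} and Tikhomirov and Youssef \cite{TY21} proved that they leave the
bulk at $d=\log n/(\log4-1)$, when degrees above $2d$ appear. The damage done by
these nodes, and the heuristic of deleting them, are discussed in \cite{K13}.
Nonbacktracking and Bethe Hessian methods avoid the problem and reach the
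Kesten--Stigum threshold \cite{BLM18,DM26}.

After truncation, the obstruction is in general no longer a single node. A node
of degree just below $\tau$ is kept, and so are its neighbors if they too have
degree just below $\tau$, and so on. Among $n$ nodes this pattern can continue
for several generations, and each generation raises the norm. Localization on
clusters of atypical nodes was studied heuristically, for Laplacians, by Kawamoto
and Kabashima \cite{KK15}. The deterministic problem of maximizing the spectral
radius of a tree of given order and maximum degree was solved by Simi\'c and
To\v si\'c \cite{ST05}. In our problem a large deviation cost takes the place of
the order of the tree.

\subsection{Contribution of our work}
\begin{itemize}
\item[(a)] We determine the norm of the centered, truncated sum up to an error
$o(\sqrt\tau)$ (Theorem \ref{thm:norm} and Proposition \ref{prop:closed}). The
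number of networks is arbitrary and $\tau$ may diverge arbitrarily slowly. In
place of the one transition of \cite{ADK21,TY21} there is an infinite sequence of
transitions. To our knowledge this is new even for one Erd\H os--R\'enyi graph.
\item[(b)] We determine the limiting overlap of the leading eigenvectors with the
population eigenvectors (Theorem \ref{thm:cluster}). For levels $\tau\gg d$, such
as that of \cite{BC18}, it jumps from $0$ to $1$ at an explicit threshold. For
levels $\tau=\kappa d$ we find which $\kappa$ attain the Kesten--Stigum
threshold, and how much the others lose.
\end{itemize}

\subsection{Structure of the paper}
Section \ref{sec:alg} gives the models and the algorithm. Section
\ref{sec:theory} contains the two theorems and their proofs, and Section
\ref{sec:concl} lists what remains open. Three supporting results are proved in
the Appendix.

\section{Community Detection Algorithm}\label{sec:alg}

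\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The spectral and Frobenius norms are $\|\cdot\|$
and $\|\cdot\|_F$. For a symmetric matrix $\vM$, $\lambda_k(\vM)$ is its $k$th
largest eigenvalue and $\vM_S$ is its principal submatrix on $S$. For a tree
$\cT$, $\|\cT\|$ is the norm of its adjacency matrix. The $j$th iterate of a map
$\phi$ is $\phi^j$, and $\phi^0$ is the identity. We put
$\gamma(x)=x\log x-x+1$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means
with probability tending to one. The positive constants $c,C$ do not depend on
$n$ and may change between occurrences.

\subsection{Dynamic Block Models}
We observe symmetric adjacency matrices $\vA^{(1)},\dots,\vA^{(T)}$ with zero
diagonal, where $T=T(n)\ge1$. The entries $A^{(t)}_{ij}$, $i<j$, $t\in[T]$, are
independent Bernoulli variables with means $P^{(t)}_{ij}$, where
\[
\vP^{(t)}=\Diag(\psi)\,\vZ\vB^{(t)}\vZ^\top\Diag(\psi).
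\]
Here $\vZ$ is a deterministic $n\times K$ membership matrix, with a single $1$ in
each row, and $K$ is fixed. This is the dynamic degree corrected block model of
\cite{BC18}. The case $\psi\equiv1$ is the dynamic stochastic block model (DSBM).
Put
\[
\vA_0=\sum_t\vA^{(t)},\qquad \vP=\sum_t\vP^{(t)},\qquad
d_i=\sum_jP_{ij},\qquad d=\frac1n\sum_id_i .
\]
The \emph{planted partition model} is the DSBM with $K\ge2$ communities of equal
size, in which $\vB^{(t)}$ has diagonal entries $a_t$ and off-diagonal entries
$b_t$, and $\mu:=\frac nK\sum_t(a_t-b_t)>0$. The nonzero eigenvalues of $\vP$ are
then $d$, with constant eigenvector, and $\mu$, repeated $K-1$ times.

\subsection{Spectral Clustering for Truncated Sum of Adjacency Matrices}

\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1:} The method of \cite{BC18} with a general truncation level.\\
\textbf{Input:} $\vA^{(1)},\dots,\vA^{(T)}$; the number $K$; a level $\hat\tau$;
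a fixed tolerance $\eps_0>0$.\\
\textbf{Output:} A label for each node.
\begin{enumerate}
\item Let $\hat V=\{i:\sum_j(A_0)_{ij}\le\hat\tau\}$ and $\vA=(\vA_0)_{\hat V}$.
\item Let the columns of $\hat\vU$ be orthonormal eigenvectors for the $K$
eigenvalues of $\vA$ of largest modulus.
\item Choose a membership matrix $\hat\vZ$ and a $K\times K$ matrix $\hat\vX$ for
which $\|\hat\vZ\hat\vX-\hat\vU\|_F^2$ is at most $1+\eps_0$ times its minimum.
\item Label $\hat V$ by $\hat\vZ$, and label the other nodes arbitrarily.
\end{enumerate}}}

\medskip
Any output allowed by these steps is called \emph{admissible}. The level may
depend on the data. In \cite{BC18} it is
$\hat\tau=e(n^{-1}\mathbf 1^\top\vA_0\mathbf 1)^{5/4}$, which equals
$(1+o_P(1))ed^{5/4}$ for $d\ge1$ by Chebyshev's inequality.

\section{Theoretical Justification}\label{sec:theory}

\subsection{Spectral Norm of the Truncated Sum}
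We assume the following throughout.
\begin{itemize}
\item[(A1)] $d\ge1$, and for a constant $C_0$ we have $P_{ij}\le C_0d/n$ and
$d_i\ge d/C_0$ for all $i,j$.
\item[(A2)] $\hat\tau/\tau\to1$ in probability, where $\tau$ is deterministic,
$\tau\to\infty$, $\tau=O(\log^2n)$ and $d/\tau\to\rho\in[0,1)$.
\item[(A3)] If $\rho>0$, then $\max_i|d_i/d-1|\to0$.
\end{itemize}
The bound $\tau=O(\log^2 n)$ only excludes levels at which w.h.p.\ no node is
deleted. Define
\[
I=d\,\gamma(\tau/d),\qquad N=\frac{\log n}{I}.
\]
A node has degree near $\tau$ with probability about $e^{-I}$, so $N$ is roughly
the largest number of such nodes that can occur close together. The last
assumption can always be arranged by passing to a subsequence.
\begin{itemize}
\item[(A4)] Either $N/\tau^k\to\infty$ for every $k$, in which case we put
$h=\infty$; or there are an integer $h\ge0$ and $s\in[0,\infty)$ such that
$N/\tau^h\to s$ and, if $h\ge1$, $N/\tau^{h-1}\to\infty$.
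\end{itemize}

The relative cost of degree $x\tau$, for $x\in[0,1]$, is
\[
\Gamma(x)=\frac{\gamma(x/\rho)}{\gamma(1/\rho)}\,\mathbf 1\{x>\rho\}
\quad\text{if }\rho>0,\qquad \Gamma(x)=x\quad\text{if }\rho=0 .
\]
This function is continuous and convex, vanishes on $[0,\rho]$, and increases
strictly on $[\rho,1]$. For $\lambda>2\sqrt\rho$ let
\[
\phi(y)=\begin{cases}1/(\lambda-y),&0\le y<\lambda,\\
\infty,&\lambda\le y\le\infty,\end{cases}
\qquad m=\frac{2}{\lambda+\sqrt{\lambda^2-4\rho}},
\]
so that $m$ is the smallest solution of $m=\phi(\rho m)$. For $h<\infty$ define
\begin{equation}\label{eq:Lambda}
F(\lambda)=\sup_{X:\ \E\Gamma(X)\le s}\E\,\phi^h(mX),\qquad
\Lambda=\inf\{\lambda>2\sqrt\rho:\ F(\lambda)<\lambda\},
\end{equation}
where $X$ ranges over random variables with values in $[0,1]$. For $h=\infty$ put
$\Lambda=2$. Since $F$ is nonincreasing, $F(\lambda)<\lambda$ for
$\lambda>\Lambda$, and $F(\lambda)>\lambda$ for $2\sqrt\rho<\lambda<\Lambda$.
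Also $F(2)\le1$, so $2\sqrt\rho\le\Lambda\le2$.

\begin{thm}\label{thm:norm}
Under (A1)--(A4),
\[
\frac{\|\vA-\vP_{\hat V}\|}{\sqrt\tau}\longrightarrow\Lambda
\quad\text{in probability.}
\]
Moreover, for fixed $k\ge1$ and $\eps>0$, w.h.p.\
$\lambda_k(\vA)\ge(\Lambda-\eps)\sqrt\tau$.
\end{thm}

The proof does not use the block structure of the matrices $\vP^{(t)}$. The limit
has a closed form except in the transition windows $s>0$ with $\rho>0$.

\begin{prop}\label{prop:closed}
Let $h<\infty$.
\begin{itemize}
\item[(i)] Let $s=0$ and $h\ge1$. If $\rho\ge\cos^2\frac{\pi}{2h+2}$, then
$\Lambda=2\sqrt\rho$. Otherwise $\Lambda=2\cos\omega>2\sqrt\rho$, where $\omega$
is the unique solution of
\[
\sin\omega=\sqrt{1-\rho}\,\sin((h+1)\omega),\qquad
\tfrac{\pi}{2h+2}<\omega<\tfrac{\pi}{h+1}.
\]
\item[(ii)] Let $\rho=0$. Then $\Lambda=2\cos\omega$, where $\omega$ is the unique
solution of
\[
\sin((h+2)\omega)=\sqrt{\min\{s,1\}}\,\sin\omega,\qquad
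\tfrac{\pi}{h+3}\le\omega\le\tfrac{\pi}{h+2}.
\]
\end{itemize}
\end{prop}

\begin{rem}
Let $\tau\gg d$ and $\tau=(\log n)^{b+o(1)}$ with $1/(h+1)<b<1/h$. Then $s=0$ and
$\Lambda=2\cos(\pi/(h+2))$. As $b$ decreases through $1/2,1/3,1/4,\dots$, the
constant takes the values $1,\ \sqrt2,\ (1+\sqrt5)/2,\ \sqrt3,\dots$ It equals
$2$ when $\tau=(\log n)^{o(1)}$.
\end{rem}

\begin{rem}\label{rem:kappa}
Let $\tau=\kappa d$ with $\kappa>1$, and let $d^h\ll\log n\ll d^{h+1}$ with
$h\ge1$. The norm is asymptotic to the bulk edge $2\sqrt d$ if and only if
\begin{equation}\label{eq:kappa}
\kappa\le\sec^2\frac{\pi}{2h+2}.
\end{equation}
For $h=1$ this is the value $\kappa=2$ familiar from \cite{ADK21,TY21}. The next
values are $4/3$ and $4-2\sqrt2$. Thus no fixed multiple of $d$ works at all
sparsities. For instance, truncation at $2d$ leaves norm
$(2+2\sqrt2)^{1/2}\sqrt d$ when $h=2$. The case $h=0$ of \eqref{eq:Lambda}
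reproduces the known eigenvalue of a single hub. The new phenomena are those
involving two or more generations.
\end{rem}

\subsubsection{Proof of Theorem \ref{thm:norm}}
Multiplying $\tau$ by $1+o(1)$ changes none of $\rho,h,s$. We may therefore
assume that $\tau$ is an integer and that $\hat\tau\le\tau$ w.h.p.

Let $G$ be the union of the $T$ networks. Write $\vG$ for its adjacency matrix,
$D_i$ for its degrees, and $\vW=\vG-\E\vG$. Its edges are independent, with
probabilities $p_{ij}\in[P_{ij}-P_{ij}^2,P_{ij}]$. Since
$\pr((A_0)_{ij}\ge k)\le P_{ij}^k$, the probability that some row of $\vA_0-\vG$
has sum at least $2$ is $O(d^4/n)$. Hence w.h.p.
\begin{equation}\label{eq:union}
0\le\sum_j(A_0)_{ij}-D_i\le1\ \text{ for all }i,\qquad \|\vA_0-\vG\|\le1,\qquad
\|\vA_0-\vP-\vW\|\le2 .
\end{equation}
In particular, w.h.p.\ $\hat V\subset V:=\{i:D_i\le\tau\}$.

Fix $\eps\in(0,1-\rho)$. We have $I\ge c\tau$ and, uniformly in $i$ and
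$x\in[\rho+\eps,1]$,
\begin{equation}\label{eq:cost}
d_i\,\gamma(x\tau/d_i)=(1+o(1))\Gamma(x)I .
\end{equation}
For $\rho>0$ this follows from (A3). For $\rho=0$, (A1) shows that both
$d_i\gamma(x\tau/d_i)$ and $xI$ equal $x\tau\log(\tau/d)+O(\tau)$. Chernoff's
inequality gives
\begin{equation}\label{eq:chernoff}
\pr(D_i\ge y)\le\exp(-d_i\gamma(y/d_i))\qquad(y\ge d_i).
\end{equation}
By the union bound and Markov's inequality it follows that w.h.p.
\begin{equation}\label{eq:few}
\max_iD_i\le\log^3n,\qquad |\{i:D_i>(\rho+\eps)\tau\}|\le ne^{-c\tau}.
\end{equation}
Let $S=\{i\in V:D_i>(\rho+\eps)\tau\}$. For an integer $R\ge1$ let
$S_R=\{i\in V:\dist(i,S)\le R\}$, where distances are measured in the induced
graph $G[V]$.

We use four lemmas. The first is a degree bound obtained by the method of
\cite{BBK20,ADK21}. The second and third control the neighborhood of $S$. The
fourth supplies the trees needed for the lower bound.

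\begin{lem}\label{lem:bulk}
For fixed $a\in(\rho,1]$, w.h.p.\
$\|\vW_{\{i:D_i\le a\tau\}}\|\le2\sqrt{a\tau+1}+1$.
\end{lem}

\begin{lem}\label{lem:cluster}
Let $h<\infty$, and fix $\eps$ and $R$. W.h.p.\ every component $\mathcal K$ of
$G[S_R]$ has at most one cycle and satisfies
$\sum_{w\in\mathcal K\cap S}\Gamma(D_w/\tau)\le(s+\eps)\tau^h$.
\end{lem}

\begin{lem}\label{lem:tree}
Let $h<\infty$ and $\lambda>\Lambda$. The following holds for every sufficiently
small $\eps>0$, once the integer $\tau$ is large enough. Let $\cT$ be a finite
rooted tree in which each node $w$ has $x_w\tau\le\tau$ children. If
\[
\sum_{w:\,x_w>\rho+\eps}\Gamma(x_w)\le(s+\eps)\tau^h,
\]
then $\|\cT\|<\lambda\sqrt\tau$.
\end{lem}

\begin{lem}\label{lem:embed}
Let $\mathcal X\subset[0,1)$ be a fixed finite set, with $\rho\notin\mathcal X$ if
$\rho>0$. Let $\cT_n$ be deterministic rooted trees of bounded depth in which each
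node $w$ has $\lfloor x_w\tau\rfloor$ children, with $x_w\in\mathcal X$. Suppose
that $\limsup N^{-1}\sum_w\Gamma(x_w)<1$. Then for fixed $k$, w.h.p.\ some subset
of $\hat V$ induces in $G$ the disjoint union of $k$ copies of $\cT_n$.
\end{lem}

We also use a standard recursion. Given a finite rooted tree and $t>0$, define,
starting from the leaves,
\begin{equation}\label{eq:rec}
y_v=\frac1t\sum_{w\text{ child of }v}\phi(y_w).
\end{equation}
Apply Gaussian elimination, from the leaves upward, to $\lambda\vI$ minus
$t^{-1/2}$ times the adjacency matrix. The pivots are $\lambda-y_v$ for as long
as they stay positive. Since trees are bipartite, $\|\cT\|<\lambda\sqrt t$ if and
only if $y_v<\lambda$ for every $v$.

\begin{proof}[Proof of Theorem \ref{thm:norm}]
\textbf{Upper bound.} By \eqref{eq:union} it is enough to bound $\|\vW_V\|$. If
$h=\infty$, use Lemma \ref{lem:bulk} with $a=1$.

Let $h<\infty$ and $\lambda>\Lambda$. Take $\eps$ so small that Lemma
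\ref{lem:tree} applies and $2\sqrt{\rho+\eps}<\lambda$, and fix $R$. All bounds
below hold w.h.p. By Lemma \ref{lem:cluster}, deleting at most one edge turns each
component of $G[S_R]$ into a tree to which Lemma \ref{lem:tree} applies, with any
root. Together with Lemma \ref{lem:bulk} this gives
\begin{equation}\label{eq:two}
\|\vG_{S_R}\|\le\lambda\sqrt\tau+1,\qquad
\|\vW_{V\setminus S}\|\le\lambda\sqrt\tau .
\end{equation}
By \eqref{eq:few}, $|S_R|\le2\tau^Rne^{-c\tau}$. So any matrix whose entries are
bounded by $C_0d/n$, and vanish unless the row or the column is in $S_R$, has
Frobenius norm at most
\begin{equation}\label{eq:small}
C_0d\sqrt{2|S_R|/n}=o(1).
\end{equation}
In particular $\|\vW_{S_R}\|\le\lambda\sqrt\tau+1+o(1)$.

We join the two regions with a discrete form of the IMS localization formula
\cite{S83}. For $i\in V$ let $\vartheta_i=\frac\pi2\min\{\dist(i,S)/R,1\}$, and
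put $\chi_1=\Diag(\cos\vartheta_i)$ and $\chi_2=\Diag(\sin\vartheta_i)$. Then
\[
\vW_V=\chi_1\vW_V\chi_1+\chi_2\vW_V\chi_2+\mathbf E,\qquad
E_{ij}=W_{ij}\bigl(1-\cos(\vartheta_i-\vartheta_j)\bigr).
\]
Here $\chi_1$ is supported on $S_R$, $\chi_2$ is supported on $V\setminus S$, and
$\chi_1^2+\chi_2^2=\vI$. So the sum of the first two terms has norm at most
$\max\{\|\vW_{S_R}\|,\|\vW_{V\setminus S}\|\}$.

The part of $\mathbf E$ that comes from $\E\vG$ has norm $o(1)$ by
\eqref{eq:small}. An edge $ij$ of $G[V]$ with $\vartheta_i\ne\vartheta_j$ has both
ends in $S_R$, and $|\vartheta_i-\vartheta_j|\le\pi/(2R)$. So the part that comes
from $\vG$ lies entrywise between $0$ and $2R^{-2}\vG_{S_R}$. Therefore
\[
\|\vW_V\|\le(1+2R^{-2})(\lambda\sqrt\tau+1)+o(1).
\]
As $R$ and $\lambda>\Lambda$ are arbitrary, the upper bound follows.

\textbf{Lower bound.} Suppose that $\cT_n$ satisfies the hypotheses of Lemma
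\ref{lem:embed}. The set given by that lemma has size $\tau^{O(1)}$, so the
restriction of $\vP$ to it has norm $o(1)$. By interlacing and \eqref{eq:union},
w.h.p.
\[
\lambda_k(\vA)\ge\|\cT_n\|-1,\qquad \|\vA-\vP_{\hat V}\|\ge\|\cT_n\|-2 .
\]
It remains to find such trees with $\liminf\|\cT_n\|/\sqrt\tau\ge\Lambda-\eps$,
for any given $\eps>0$.

The complete $q$-ary tree of depth $\ell$ has norm $2\sqrt q\cos(\pi/(\ell+2))$,
as one sees on functions of the depth. Take $q=\lfloor x\tau\rfloor$ and $\ell$
large. The choice of $x$ just below $1$ settles the case $h=\infty$. The choice of
$x$ just below $\rho$, or $x=0$ if $\rho=0$, settles the case
$\Lambda=2\sqrt\rho$.

In the remaining case fix $\lambda\in(2\sqrt\rho,\Lambda)$, so that
$F(\lambda)>\lambda$. The numbers $m_0=0$, $m_{j+1}=\phi(\rho m_j)$ increase to
$m$, and $\phi$ is continuous and nondecreasing on $[0,\infty]$. By rounding down
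and monotone convergence, there are $\ell\ge1$ and a finitely valued $X$ such that
\[
\E\Gamma(X)\le s,\qquad \E\phi^h(m_\ell X)>\lambda .
\]
If $h=0$ we take $X$ constant, as we may by Jensen's inequality. Take $b<1$ close
to $1$ such that, if $\rho>0$, neither $b$ nor any value of $bX$ equals $\rho$.
Put $t=b\tau$ and build $\cT_n$ as follows.
\begin{itemize}
\item Nodes of depth less than $h$ have $\lfloor t\rfloor$ children.
\item The children of the root are labeled with values of $X$, in proportions that
converge to the law of $X$, and descendants inherit the label. If $h=0$, the root
has label $X$.
\item A node of depth $h$ with label $x$ has $\lfloor xt\rfloor$ children.
\item Nodes of depth $h+1,\dots,h+\ell-1$ have $\lfloor\rho t\rfloor$ children,
and those of depth $h+\ell$ have none.
\end{itemize}
The nodes of depth less than $h$, if there are any, contribute
$O(\tau^{h-1})=o(N)$ to $\sum_w\Gamma(x_w)$. Those of depth $h$ contribute nothing
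if $s=0$. If $s>0$ they contribute at most $(b+o(1))N$, because
$\Gamma(bx)\le b\Gamma(x)$. Deeper nodes contribute nothing. So Lemma
\ref{lem:embed} applies.

In \eqref{eq:rec}, a node of depth $h$ with label $x$ has $y\to m_\ell x$. Hence
the value at the root tends to $\E\phi^h(m_\ell X)>\lambda$. Thus
$\|\cT_n\|\ge\lambda\sqrt{b\tau}$ for large $n$. Let $b\uparrow1$ and
$\lambda\uparrow\Lambda$.
\end{proof}

\subsubsection{Large deviation estimates}
Both proofs in this section reveal $G$ one node at a time. To \emph{explore} $w$
is to reveal all pairs $\{w,u\}$ with $u$ not yet explored. Let $\xi_w$ be the
number of edges found. Afterwards $D_w$ is known. Given the past, the pairs
revealed are independent and have their original laws. A node is \emph{fresh} if
it is neither explored nor adjacent to an explored node. We halt if some $\xi_w$
exceeds $\log^3n$; by \eqref{eq:few}, w.h.p.\ this never happens.

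\begin{proof}[Proof of Lemma \ref{lem:cluster}]
Fix $v\in[n]$ and explore it. Call an unexplored node \emph{eligible} if it ends a
path of length at most $2R+1$ which starts at an explored node of $S$, and all of
whose other nodes are explored and lie in $V$. Repeatedly explore the eligible
node of least index. Stop when there is none, or after $M=\tau^{h+2R+2}$ steps.

Call a revealed edge \emph{surplus} if it leads to a node that was not fresh. At
most $M^2\log^3n$ revealed pairs can yield such an edge. So the probability of two
or more surplus edges is at most $(M^2\log^3n\cdot C_0d/n)^2=o(1/n)$.

Next put
\[
f(j)=\Gamma\bigl(\min\{(j+2)/\tau,1\}\bigr)\,\mathbf 1\{j+2>(\rho+\eps)\tau\},
\]
and fix $\beta<1$ with $\beta(s+\eps)>s+\eps/2$. For
$(\rho+\eps)\tau-2<j\le\tau-2$ we have $f(j)\ge\Gamma(\rho+\eps)>0$. For these
$j$, \eqref{eq:chernoff} and \eqref{eq:cost}, the latter with $\eps/2$, give
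$\pr(\xi_w\ge j\mid\text{past})\le e^{-(1+o(1))If(j)}$. Since $f$ is constant from
$\tau-2$ onward, summing over these $j$ yields
\[
\E\bigl[e^{\beta If(\xi_w)}\mid\text{past}\bigr]\le1+\tau e^{-c\tau}.
\]
Hence $\E\exp(\beta I\sum_wf(\xi_w))\le(1+\tau e^{-c\tau})^M\le2$ for large $n$,
where the sum is over the explored nodes. Also
$\log n=NI\le(s+\eps/2)\tau^hI$ for large $n$. By Markov's inequality,
\[
\pr\Bigl(\sum_wf(\xi_w)>(s+\eps)\tau^h\Bigr)
\le2e^{-\beta(s+\eps)\tau^hI}=o(1/n).
\]

So w.h.p., for every starting node $v$, there is at most one surplus edge and
$\sum_wf(\xi_w)\le(s+\eps)\tau^h$. On this event the explored nodes span at most
one cycle, and $D_w\le\xi_w+2$ for each of them. Consequently
\[
\sum_{w\in S\text{ explored}}\Gamma(D_w/\tau)\le(s+\eps)\tau^h .
\]
Each term is at least $\Gamma(\rho+\eps)$, so $O(\tau^h)$ nodes of $S$ are
explored. As degrees in $V$ are at most $\tau$, the total number of explored nodes
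is $O(\tau^{h+2R+1})<M$. The exploration therefore stopped because no node was
eligible.

It follows that every node within distance $2R+1$ in $G[V]$ of an explored node of
$S$ is explored. Each component $\mathcal K$ of $G[S_R]$ meets $S$. Any two nodes
of $\mathcal K\cap S$ are joined by a chain in $S$ with steps of length at most
$2R+1$. So the exploration from any $v\in\mathcal K\cap S$ covers $\mathcal K$,
and both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Choose $x_*<1$ larger than $\rho$ and than all elements of $\mathcal X$. Choose
$\delta\in(0,1/3)$ with $\sum_w\Gamma(x_w)\le(1-3\delta)N$ for large $n$. We make
$\lfloor n^{1-\delta}\rfloor$ successive trials.

A trial takes a fresh node as the root and copies $\cT_n$ in breadth-first order.
Each node $w$ of the copy, leaves included, is explored in turn. The step succeeds
if
\[
\lfloor x_w\tau\rfloor\le\xi_w\le x_*\tau\quad
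\text{and all $\xi_w$ neighbors found were fresh.}
\]
In that case $\lfloor x_w\tau\rfloor$ of these neighbors become the children of
$w$. Otherwise the trial is abandoned.

Since $\cT_n$ has $\tau^{O(1)}$ nodes, at most $n^{1-\delta+o(1)}$ nodes are not
fresh before any step. So the conditional mean number $d'$ of fresh neighbors of
$w$ is $(1+o(1))d_w$. If $x_w<\rho$ or $x_w=0$, Chernoff's inequalities show that
the step fails with conditional probability at most
$e^{-c\tau}+n^{-\delta+o(1)}$. If $x_w>\rho$, it is enough to find exactly
$j=\lfloor x_w\tau\rfloor$ neighbors, all fresh. This has conditional probability
at least
\[
\prod_{u\ne w}(1-p_{wu})\cdot\frac{(d'-jC_0d/n)^j}{j!}
=e^{-d_w\gamma(j/d_w)+o(\tau)}=e^{-(1+o(1))\Gamma(x_w)I},
\]
by Stirling's formula and \eqref{eq:cost}. Multiplying over the steps, each trial
succeeds with conditional probability at least
$(1-o(1))e^{-(1+o(1))(1-3\delta)NI}\ge n^{-1+2\delta}$. So w.h.p.\ at least $k$
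trials succeed.

In a successful trial every revealed edge leads to a fresh node, and a node ceases
to be fresh once a neighbor is explored. Therefore each copy is induced, and
different copies are disjoint and not adjacent. Their nodes have degree at most
$x_*\tau+1$, so w.h.p.\ they lie in $\hat V$, by \eqref{eq:union} and (A2).
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:tree}}
We show that, seen from any node, the heavy nodes below depth $h$ are too few to
matter. Jensen's inequality then reduces the first $h$ generations to
\eqref{eq:Lambda}.

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Put $\eta=(\lambda-F(\lambda))/2>0$ and $L=\eta^{-2}$. Let $\tilde\phi$ agree with
$\phi$ on $[0,\lambda-\eta]$ and continue along the tangent line beyond that
point. Then $\tilde\phi$ is positive, increasing, convex and $L$-Lipschitz, and
$\tilde\phi\le\phi$. For small $\eps$ let $m'$ be the smallest solution of
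$m'=\phi((\rho+\eps)m')$. Then $m'\downarrow m$ as $\eps\downarrow0$.

\textbf{Step 1: choice of $\eps$.} We claim that for small $\eps$, every random
variable $X$ in $[0,1]$ satisfies
\begin{equation}\label{eq:stable}
\E\bigl[\Gamma(X);\,X>\rho+\eps\bigr]\le s+\eps\quad\Longrightarrow\quad
\E\tilde\phi^h(m'X)\le F(\lambda)+\eta/2 .
\end{equation}
Put $Y=\max\{X-\eps,\rho\}$ and $X'=\rho+\frac{s}{s+\eps}(Y-\rho)$. Then
$\E\Gamma(Y)\le s+\eps$. Convexity and $\Gamma(\rho)=0$ give $\E\Gamma(X')\le s$
and $\Gamma(\rho+\E(Y-X'))\le\eps$. So $\E(Y-X')\to0$ as $\eps\to0$, uniformly in
$X$. Now
\[
m'X\le mX'+(m'-m)+m(\eps+Y-X'),
\]
and $\E\tilde\phi^h(mX')\le F(\lambda)$. Since $\tilde\phi^h$ is increasing and
$L^h$-Lipschitz, \eqref{eq:stable} follows.

Define $y_v$ by \eqref{eq:rec} with $t=\tau$ and with $\tilde\phi$ in place of
$\phi$. We prove that $y_v\le\lambda-\eta$ for every $v$. The two recursions then
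coincide, and the lemma follows. Fix $v$, and assume by induction that the bound
holds for all its proper descendants.

\textbf{Step 2: the total excess below $v$.} Put $e_w=(\tilde\phi(y_w)-m')_+$, and
let $\mathcal E$ be the sum of $e_w$ over the proper descendants of $v$. For every
node $w$,
\begin{equation}\label{eq:excess}
y_w\le m'x_w+\frac1\tau\sum_{u\text{ child of }w}e_u .
\end{equation}
If $x_w\le\rho+\eps$, then $\tilde\phi(m'x_w)\le m'$, and so
$e_w\le(L/\tau)\sum_{u\text{ child of }w}e_u$. At most
$(s+\eps)\tau^h/\Gamma(\rho+\eps)$ nodes have $x_w>\rho+\eps$. Those among them
that are proper descendants of $v$ have $e_w\le1/\eta$, by the induction
hypothesis. Summing,
\[
\mathcal E\le\frac L\tau\,\mathcal E
+\frac{(s+\eps)\tau^h}{\eta\,\Gamma(\rho+\eps)} .
\]
For $\tau\ge2L$ we get $\mathcal E\le C\tau^h$, with $C$ independent of $\cT$, $v$
and $\tau$.

\textbf{Step 3: the first $h$ generations.} Give each node $\tau$ slots, of which
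its children occupy one each. Start at $w_0=v$, and pass from $w_j$ to $w_{j+1}$
through a uniformly chosen slot. An empty slot leads to an absorbing state with
$x=y=0$. In all cases $y_{w_j}\le\E[\tilde\phi(y_{w_{j+1}})\mid w_j]$. The
iterates of $\tilde\phi$ are increasing and convex, so repeated use of Jensen's
inequality gives $y_v\le\E\tilde\phi^h(y_{w_h})$.

Each node $h$ generations below $v$ equals $w_h$ with probability $\tau^{-h}$. So
$X=x_{w_h}$ satisfies the hypothesis of \eqref{eq:stable}. By \eqref{eq:excess}
and Step 2,
\[
y_v\le\E\tilde\phi^h(m'X)+L^h\tau^{-h-1}\mathcal E
\le F(\lambda)+\frac\eta2+\frac{CL^h}{\tau}.
\]
For large $\tau$ this is at most $F(\lambda)+\eta=\lambda-\eta$, which completes
the induction.
\end{proof}

\subsection{Threshold for Spectral Clustering}
Assume in addition that $\vP$ has rank $K$, that every community has at least $cn$
nodes, and that $c\le\psi_i\le1$. Let $\mu_1,\dots,\mu_K$ be the nonzero
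eigenvalues of $\vP$ and $u_1,\dots,u_K$ corresponding orthonormal eigenvectors.
They lie in the column space of $\Diag(\psi)\vZ$, so their entries are
$O(n^{-1/2})$. Let $\tilde u_k$ be the restriction of $u_k$ to $\hat V$. Define
\[
\theta_c=\frac{\Lambda+\sqrt{\Lambda^2-4\rho}}2 .
\]

\begin{thm}\label{thm:cluster}
Suppose that $\mu_k/\sqrt\tau\to\theta_k\in[-\infty,\infty]$ for each $k\in[K]$.
\begin{itemize}
\item[(a)] In probability,
\[
\|\hat\vU^\top\tilde u_k\|_2^2\longrightarrow
\begin{cases}1-\rho/\theta_k^2,&|\theta_k|>\theta_c,\\
0,&|\theta_k|<\theta_c .\end{cases}
\]
\item[(b)] In the DSBM, suppose that this limit is $1$ for every $k$. For $\rho=0$
this holds when $\min_k|\theta_k|>\Lambda$. Then the largest number of nodes
misclassified by an admissible output of Algorithm 1 is $o_P(n)$.
\item[(c)] In the planted partition model, suppose that
$\lim\mu/\sqrt\tau<\theta_c$. Then there is $\delta>0$ such that w.h.p.\ some
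admissible output misclassifies at least $\delta n$ nodes.
\end{itemize}
Misclassification is counted up to a permutation of the labels.
\end{thm}

\begin{rem}
Take the planted partition model and the level of \cite{BC18}. If $d\to\infty$ and
$d=(\log n)^{o(1)}$, parts (b) and (c) place the threshold for consistency of all
admissible outputs at
\[
\mu=2\sqrt e\,d^{5/8}.
\]
If $d=(\log n)^b$ with $h<4/(5b)<h+1$ and $h\ge1$, this is multiplied by
$\cos(\pi/(h+2))$. For identical layers, the hypothesis of
\cite[Theorem 3.1]{BC18} asks for $\mu\ge Cd^{4/5}$. On the other hand, part (b)
with $\tau=2d$ gives the known consistency for $\mu\gg d^{1/2}$. So the level
$ed^{5/4}$ does better than was proved for it, but it loses a power of $d$.
\end{rem}

\begin{rem}
Take the planted partition model and $\tau=\kappa d$. The overlap with the
community eigenvectors becomes positive at $\mu^2/d=\kappa\theta_c^2$. In the
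setting of Remark \ref{rem:kappa}, this is the Kesten--Stigum threshold
$\mu^2/d=1$ exactly when \eqref{eq:kappa} holds. Otherwise the threshold is larger
and the overlap jumps there. For $d=(\log n)^{o(1)}$ the threshold is
\[
\mu^2/d=\bigl(\sqrt\kappa+\sqrt{\kappa-1}\bigr)^2 .
\]
For identical layers $\mu^2/d$ is proportional to $T$. So the number of networks
needed exceeds the Kesten--Stigum value by a factor of about $5.8$ for $\kappa=2$,
and of about $78$ for the multiple $\kappa=20$ used in \cite{Z24}.
\end{rem}

\subsubsection{Proof of Theorem \ref{thm:cluster}}
Put $\vH=(\vA-\vP_{\hat V})/\sqrt\tau$ and
$\tilde\vU=(\tilde u_1,\dots,\tilde u_K)$. Let $\sigma_\rho$ be the semicircle law
on $[-2\sqrt\rho,2\sqrt\rho]$, with $\sigma_0=\delta_0$. By \eqref{eq:union},
\eqref{eq:few} and (A2), w.h.p.
\begin{equation}\label{eq:deleted}
n-|\hat V|\le ne^{-c\tau}.
\end{equation}
The next lemma shows that the population eigenvectors do not see the trees which
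determine $\|\vH\|$.

\begin{lem}\label{lem:moments}
For each fixed integer $p\ge0$,
$\tilde\vU^\top\vH^p\tilde\vU\to(\int x^p\,d\sigma_\rho)\,\vI$ in probability.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
(a) We combine Theorem \ref{thm:norm} with the usual resolvent calculation for
finite rank perturbations; see \cite{BN11,NN12}. Fix $z$ with
$\operatorname{Im}z>0$, and let $m(z)=\int(z-x)^{-1}d\sigma_\rho(x)$, so that
$1/m(z)=z-\rho m(z)$. Since $\|\vH\|\le3$ w.h.p., Lemma \ref{lem:moments} and
polynomial approximation give
\[
\mathcal G(z):=\tilde\vU^\top(z-\vH)^{-1}\tilde\vU\to m(z)\vI
\quad\text{in probability.}
\]
With $\Theta=\Diag(\mu_k/\sqrt\tau)$ we have
$\vA/\sqrt\tau=\vH+\tilde\vU\Theta\tilde\vU^\top$. The resolvent identity yields
\[
\tilde\vU^\top(z-\vA/\sqrt\tau)^{-1}\tilde\vU=(\mathcal G(z)^{-1}-\Theta)^{-1}
=(m(z)^{-1}\vI-\Theta)^{-1}+o_P(1).
\]
The last step is uniform in $\Theta$, because
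$\|(m(z)^{-1}\vI-\Theta)^{-1}\|\le1/\operatorname{Im}z$.

Let $\nu_n$ be the spectral measure of $\vA/\sqrt\tau$ at $\tilde u_k$. Its total
mass tends to $1$. If $|\theta_k|=\infty$, its Stieltjes transform tends to $0$,
so the mass of every bounded set tends to $0$. If $\theta_k$ is finite, $\nu_n$
converges weakly in probability to the law $\nu$ with Stieltjes transform
$1/(m(z)^{-1}-\theta_k)$.

For $\rho=0$ we have $\nu=\delta_{\theta_k}$. For $\rho>0$ put $w=1/m(z)$, so that
$z=w+\rho/w$. Real $z$ with $|z|>2\sqrt\rho$ correspond bijectively to real $w$
with $|w|>\sqrt\rho$. Hence $\nu$ has mass outside $[-2\sqrt\rho,2\sqrt\rho]$ only
if $|\theta_k|>\sqrt\rho$, and this mass is an atom of size $1-\rho/\theta_k^2$ at
$\theta_k+\rho/\theta_k$. There is no atom at $\pm2\sqrt\rho$, where the transform
has at worst an inverse square root singularity. Since $\theta_c$ is the larger
root of $\theta^2-\Lambda\theta+\rho$, the atom lies outside $[-\Lambda,\Lambda]$
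exactly when $|\theta_k|>\theta_c$. Also $\nu(\{\pm\Lambda\})=0$ when
$|\theta_k|\ne\theta_c$.

Fix $\eps>0$. As $\vP$ has rank $K$, the first part of Theorem \ref{thm:norm}
shows that w.h.p.\ at most $K$ eigenvalues of $\vA/\sqrt\tau$ have modulus above
$\Lambda+\eps$. Algorithm 1 selects all of them. By the second part, w.h.p.\ every
selected eigenvalue has modulus at least $\Lambda-\eps$. Thus
\[
\nu_n(|x|>\Lambda+\eps)\le\|\hat\vU^\top\tilde u_k\|_2^2
\le\nu_n(|x|\ge\Lambda-\eps).
\]
Let $n\to\infty$ and then $\eps\to0$.

(b) This step follows Lei and Rinaldo \cite{LR15}. The singular values of
$\hat\vU^\top\tilde\vU$ are at most $1$, and the sum of their squares tends to
$K$. So $\|\hat\vU-\tilde\vU\vQ\|_F=o_P(1)$ for some orthogonal $\vQ$. The rows of
$\tilde\vU\vQ$ are constant on communities, and rows from different communities
are at distance at least $\sqrt{2/n}$. As $\tilde\vU\vQ$ is a candidate in step 3,
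every admissible output satisfies
\[
\|\hat\vZ\hat\vX-\tilde\vU\vQ\|_F
\le(1+\sqrt{1+\eps_0})\,\|\hat\vU-\tilde\vU\vQ\|_F=o_P(1).
\]
So for all but $o_P(n)$ nodes, the assigned center is within $1/(2\sqrt n)$ of the
corresponding row of $\tilde\vU\vQ$. Two such nodes from different communities
have different centers. Every community contains such nodes and there are only $K$
centers, so all such nodes are labeled correctly.

(c) Take $u_1=n^{-1/2}\mathbf 1$. By (a), $\|\hat\vU^\top\tilde u_k\|_2=o_P(1)$ for
$k\ge2$. With optimal centers, the cost in step 3 of a partition of $\hat V$ is
$K-\|\Pi\hat\vU\|_F^2$, where $\Pi$ projects onto the vectors constant on its
classes. By \eqref{eq:deleted}, the partition with a single class has cost
\[
\mathcal C=K-\|\hat\vU^\top\tilde u_1\|_2^2+o_P(1)
=K-\|\hat\vU^\top\tilde\vU\|_F^2+o_P(1),
\]
and $\mathcal C\ge K-1\ge1$. If a partition has at most $\delta n$ errors, with
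$\delta$ small, its normalized class indicators are within $C\sqrt\delta+o_P(1)$
of the true ones. Its cost is then at least $\mathcal C-C\sqrt\delta-o_P(1)$,
which w.h.p.\ exceeds $\mathcal C/(1+\eps_0)$ for small $\delta$. So w.h.p.\
either an exact minimizer has more than $\delta n$ errors, or the partition with a
single class is admissible. Both alternatives prove the claim.
\end{proof}

\section{Conclusion and Future Works}\label{sec:concl}
The noise that survives truncation is governed by the number of generations of
nodes with degree just below the level. This gives the limit \eqref{eq:Lambda},
its sequence of transitions, and the threshold $\theta_c$ for spectral clustering.

\subsection{Future Works}
Our results do not cover bounded levels $\tau$, or levels $\tau\asymp d$ when the
expected degrees are unequal. Below the threshold, Theorem \ref{thm:cluster}(c)
shows that the consistency guarantee for all admissible outputs is false. It does
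not show that every way of rounding the eigenvectors fails. That would require
control of their very small entries.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:bulk}}
The nonbacktracking matrix of a real symmetric matrix $\vM$ is indexed by $[n]^2$
and has entries $M_{kl}\mathbf 1\{j=k,\ i\ne l\}$ in position $((i,j),(k,l))$. Let
$\varrho(\vM)$ be its spectral radius. We quote Theorem 2.5 and Lemma 4.1 of
Benaych-Georges, Bordenave and Knowles \cite{BBK20}.
\begin{itemize}
\item[(N1)] Let $\vM$ have independent centered entries on and above the diagonal,
with $\sum_j\E M_{ij}^2\le1$, $\E M_{ij}^2\le\kappa_0/n$ and $|M_{ij}|\le1/q$,
where $\kappa_0\ge1$ and $\max\{2,q\}\le n^{1/13}\kappa_0^{-1/12}$. Then
$\pr(\varrho(\vM)\ge1+\eps)\le Cn^{3-cq\log(1+\eps)}$ for $\eps\ge0$, with
universal constants $c,C$.
\item[(N2)] If $r^2\ne M_{ij}^2$ for all $i,j$, then $r$ is an eigenvalue of the
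nonbacktracking matrix if and only if the matrix $\mathbf S(r)$ with entries
\[
S_{ij}(r)=\mathbf 1\{i=j\}\Bigl(1+\sum_k\frac{M_{ik}^2}{r^2-M_{ik}^2}\Bigr)
-\frac{rM_{ij}}{r^2-M_{ij}^2}
\]
is singular.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:bulk}]
Let $q^2=(a+\rho)\tau/2$, which exceeds $\max_id_i$ for large $n$. Applying (N1)
to $\vW/q$ gives $\varrho(\vW)\le\sqrt{a\tau}$ w.h.p. Put $\sigma=a\tau+1$ and
$r=1+\sqrt\sigma$. By (N2) with $\vM=\vW$, the symmetric matrix $\mathbf S(r')$ is
nonsingular for all $r'\ge r$. It tends to $\vI$ as $r'\to\infty$, so
$\mathbf S(r)$ is positive definite.

Restrict $r\mathbf S(r)$ to $J=\{i:D_i\le a\tau\}$. For $i\in J$ and large $n$ we
have $\sum_kW_{ik}^2\le\sigma$. So the diagonal entries are at most
$r+r\sigma/(r^2-1)$. Each off-diagonal entry differs from $-W_{ij}$ by at most
$W_{ij}^2/(r^2-1)$. By the row sum bound, these differences form a matrix of norm
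at most $\sigma/(r^2-1)$. Hence
\[
\lambda_1(\vW_J)\le r+\frac{(r+1)\sigma}{r^2-1}=1+2\sqrt\sigma .
\]
The same argument applies to $-\vW$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:closed}}
\begin{proof}
As $\Lambda\le2$, it is enough to test $\lambda=2\cos\omega$ with
$0<\omega<\arccos\sqrt\rho$. Put $r_j=\sin((j+1)\omega)/\sin(j\omega)$. Then
$r_1=\lambda$ and $r_{j+1}=\lambda-1/r_j$, and $r_1,\dots,r_j$ are all positive
exactly when $\omega<\pi/(j+1)$. For $j\ge1$ the ratio
$\sin((j+1)\omega)/\sin\omega$ decreases strictly to $0$ on $(0,\pi/(j+1)]$.

(i) The constraint forces $X\le\rho$, so
$F(\lambda)=\phi^h(\rho m)=\phi^{h-1}(m)$. For $r>0$, the inequality $\phi(y)<r$
is equivalent to $y<\lambda-1/r$. Hence $F(\lambda)<\lambda$ if and only if
$\omega<\pi/(h+1)$ and $m<r_h$. Now
\[
1/m=\cos\omega+\sqrt{\cos^2\omega-\rho},\qquad
1/r_h=\cos\omega-\sin\omega\cot((h+1)\omega).
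\]
So $m<r_h$ always holds for $\omega\le\pi/(2h+2)$. This gives
$\Lambda=2\sqrt\rho$ when $\rho\ge\cos^2(\pi/(2h+2))$. For
$\pi/(2h+2)<\omega<\pi/(h+1)$, squaring shows that $m<r_h$ is equivalent to
\[
\sqrt{1-\rho}\,\sin((h+1)\omega)>\sin\omega .
\]
If $\rho<\cos^2(\pi/(2h+2))$, the two sides are equal at exactly one point of this
interval. At that point $\sin\omega<\sqrt{1-\rho}$, that is,
$2\cos\omega>2\sqrt\rho$.

(ii) For $s=0$ the claim follows from (i) if $h\ge1$, and from $F=0$ if $h=0$. The
constraint is void for $s\ge1$, so assume $0<s\le1$. The function
$x\mapsto\phi^h(mx)$ is increasing and convex, so a Bernoulli variable with mean
$s$ is optimal. Since $m=\phi(0)$,
\[
F(\lambda)=(1-s)\phi^h(0)+s\phi^{h+1}(0).
\]
This is finite exactly when $\omega<\pi/(h+2)$. In that case
$\lambda-\phi^j(0)=r_{j+1}$ for $j\le h+1$, and
\[
\lambda-F(\lambda)=(1-s)r_{h+1}+sr_{h+2}
=\frac{\sin^2((h+2)\omega)-s\sin^2\omega}{\sin((h+1)\omega)\sin((h+2)\omega)} .
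\]
The ratio $\sin((h+2)\omega)/\sin\omega$ equals $1$ at $\pi/(h+3)$ and $0$ at
$\pi/(h+2)$, which gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:moments}}
\begin{proof}
Let $u,v\in\{u_1,\dots,u_K\}$. The case $p=0$ follows from \eqref{eq:deleted}, so
let $p\ge1$. By \eqref{eq:union} and Theorem \ref{thm:norm} we may replace $\vH$
by $\vW_{\hat V}/\sqrt\tau$.

We first remove the truncation. Put $\bar\vG=\vG+\E\vG$, which dominates $|\vW|$
entrywise. The difference $u^\top\vW^pv-\tilde u^\top(\vW_{\hat V})^p\tilde v$ is
a sum over walks that visit a deleted node. By H\"older's inequality its modulus
is at most
\[
\frac Cn\sum_{q=0}^p\sum_{i\notin\hat V}(\bar\vG^q\mathbf 1)_i
(\bar\vG^{p-q}\mathbf 1)_i
\le\frac Cn\,(n-|\hat V|)^{1/2}\sum_{q=0}^p
\|\bar\vG^q\mathbf 1\|_4\,\|\bar\vG^{p-q}\mathbf 1\|_4 .
\]
Expand $\E\|\bar\vG^q\mathbf 1\|_4^4$ over four walks with a common start, and
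group the terms by the pattern of coincidences among the nodes. A pattern is a
connected graph with $b\le4q$ edges and $a\le b+1$ nodes. Since
$\E\bar G_{ij}^k\le2^kp_{ij}$, it contributes $O(n^a(d/n)^b)=O(nd^{4q})$. By
\eqref{eq:deleted} the difference is $O_P(d^pe^{-c\tau})=o_P(1)$.

Now expand $\E u^\top\vW^pv$ in the same way. Only walks that use each of their
edges at least twice contribute, so $b\le p/2$. A pattern contributes
$O(n^{a-1}(d/n)^b)$. This is $o(\tau^{p/2})$ unless $\rho>0$, $b=p/2$ and $a=b+1$.
The remaining patterns are the closed walks that traverse each edge of a tree
twice, and they are counted by the Catalan number $\mathrm{Cat}_{p/2}$. Summing
over the nodes from the leaves inward and using (A3), each of them contributes
$(u^\top v+o(1))d^{p/2}$. Hence
$\tau^{-p/2}\E u^\top\vW^pv\to u^\top v\int x^p\,d\sigma_\rho$.

Two walks contribute to the variance only if they share an edge and together use
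each edge at least twice. Their union is then connected and has $b\le p$ edges. So
the variance is $O(\max_{b\le p}n^{-2}n^{b+1}(d/n)^b)=O(d^p/n)=o(1)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ADK21} J. Alt, R. Ducatez and A. Knowles. Extremal eigenvalues of
critical Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 49 (2021).
\bibitem{BBK19} F. Benaych-Georges, C. Bordenave and A. Knowles. Largest
eigenvalues of sparse inhomogeneous Erd\H os--R\'enyi graphs. \emph{Ann. Probab.}
47 (2019).
\bibitem{BBK20} F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of
sparse random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56
(2020). Numbering as in arXiv:1704.02945.
\bibitem{BN11} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and
eigenvectors of finite, low rank perturbations of large random matrices.
\emph{Adv. Math.} 227 (2011).
\bibitem{BC18} S. Bhattacharyya and S. Chatterjee. Spectral clustering for
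multiple sparse networks: I. arXiv:1805.10594 (2018).
\bibitem{BC20} S. Bhattacharyya and S. Chatterjee. General community detection
with optimal recovery conditions for multi-relational sparse networks with
dependent layers. arXiv:2004.03480 (2020).
\bibitem{BLM18} C. Bordenave, M. Lelarge and L. Massouli\'e. Nonbacktracking
spectrum of random graphs: community detection and nonregular Ramanujan graphs.
\emph{Ann. Probab.} 46 (2018).
\bibitem{CRV15} P. Chin, A. Rao and V. Vu. Stochastic block model and community
detection in sparse graphs: a spectral algorithm with optimal rate of recovery.
\emph{COLT} (2015).
\bibitem{DM26} D. Dong and T. McKenzie. Bethe Hessian recovery through the
Kesten--Stigum regime. arXiv:2610.41802 (2026).
\bibitem{FO05} U. Feige and E. Ofek. Spectral techniques applied to sparse random
graphs. \emph{Random Structures Algorithms} 27 (2005).
\bibitem{KK15} T. Kawamoto and Y. Kabashima. Limitations in the spectral method
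for graph partitioning: detectability threshold and localization of eigenvectors.
\emph{Phys. Rev. E} 91 (2015).
\bibitem{KS03} M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse
random graphs. \emph{Combin. Probab. Comput.} 12 (2003).
\bibitem{K13} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly,
L. Zdeborov\'a and P. Zhang. Spectral redemption in clustering sparse networks.
\emph{Proc. Natl. Acad. Sci. USA} 110 (2013).
\bibitem{LLV17} C. M. Le, E. Levina and R. Vershynin. Concentration and
regularization of random graphs. \emph{Random Structures Algorithms} 51 (2017).
\bibitem{LL23} J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in
multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.} 118 (2023).
\bibitem{LR15} J. Lei and A. Rinaldo. Consistency of spectral clustering in
stochastic block models. \emph{Ann. Statist.} 43 (2015).
\bibitem{NN12} R. R. Nadakuditi and M. E. J. Newman. Graph spectra and the
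detectability of community structure in networks. \emph{Phys. Rev. Lett.} 108
(2012).
\bibitem{PC20} S. Paul and Y. Chen. Spectral and matrix factorization methods for
consistent community detection in multi-layer networks. \emph{Ann. Statist.} 48
(2020).
\bibitem{ST05} S. K. Simi\'c and D. V. To\v si\'c. The index of trees with
specified maximum degree. \emph{MATCH Commun. Math. Comput. Chem.} 54 (2005).
\bibitem{S83} B. Simon. Semiclassical analysis of low lying eigenvalues, I.
\emph{Ann. Inst. H. Poincar\'e Sect. A} 38 (1983).
\bibitem{TY21} K. Tikhomirov and P. Youssef. Outliers in spectrum of sparse Wigner
matrices. \emph{Random Structures Algorithms} 58 (2021).
\bibitem{Z24} A. Y. Zhang. Fundamental limits of spectral clustering in stochastic
block models. arXiv:2301.09289 (2024 version).
\end{thebibliography}

\end{document}
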